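# Asymptotically optimal blind reset of a space-time-quantized ensemble of energy loads, and its noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand response leaves an ensemble of thermostatically controlled loads (TCL) synchronized. Mean-field feedback can flatten the consumption quickly, but the "ghost" modes, which the meter does not see, survive it. We ask how fast an aggregator can restore the whole distribution when it measures nothing and only varies the broadcast switching rate in time. We use the space-time-quantized model of identical loads, with a fixed diffusion parameter $0<\epsilon\le1/4$ and with $n_{\rm in}$ temperature states inside and $n_{\rm out}$ outside the comfort zone, in the limit $1\ll n_{\rm out}\ll n_{\rm in}$. No control of the Poisson switchings, even with full information, restores a fully synchronized ensemble in asymptotically fewer than $T_*\simeq 2n_{\rm in}^2/n_{\rm out}$ steps. We prove that a single precomputed schedule attains this limit for all initial distributions if and only if $n_{\rm out}^2/n_{\rm in}\to\infty$. The condition says that the noise accumulated over a cycle is small compared with the tolerated temperature overshoot. Under it, the optimal worst-case total variation distance at time $t\le T_*$ is $1-t/T_*+o(1)$, whereas the worst-case recovery under mean-field control is slower by a factor at least of order $n_{\rm in}/n_{\rm out}$.

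*Keywords:* demand response; thermostatically controlled loads; ghost modes; open-loop control; mixing time

## 1. Introduction

Grids with a large share of renewable generation need consumers who can shift their demand. Air conditioners and other thermostatically controlled loads (TCL) are well suited to this, and large populations of them have long been described statistically [1,2]. A demand response (DR) request, however, aligns the cycles of the loads. The ensemble's response to the next request depends on this alignment until it has been forgotten.

Forgetting is accelerated by Poisson delays in switching [3] and by diversity of the loads [4]. In mean-field control [5], the switching rates also depend on the measured total consumption. Consumption may then relax much faster than the underlying distribution, an effect named super-relaxation. Luchnikov, Métivier, Ouerdane and Chertkov [6] showed that the effect persists when time and temperature are quantized. They also showed that the distance to the steady state and the comfort level still relax slowly, because a family of ghost modes is neither seen by the meter nor moved by the feedback.

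Since the meter is of no use against ghosts, we discard it and ask what a clock can do. *How fast can one precomputed sequence of switching rates restore the ensemble from an unknown state, and how much is lost by not knowing that state?* The quantized model of [6] makes this question sharp. Its loads are forced to turn at two extreme temperatures, so the delay of a load per cycle is bounded, and this sets a speed limit for every controller.

We answer the question for fine grids with a narrow out-of-comfort margin and a fixed diffusion parameter. If the noise per cycle is asymptotically smaller than the margin, nothing is lost: a blind schedule attains the speed limit, constant included. Otherwise every blind schedule stays a positive distance from that limit.

Several earlier ideas are related. The protocols of [7,8] shape power pulses without lasting synchronization by means of logic or timers in the devices, whereas our loads have no memory and the disturbance is arbitrary. A common input can steer the phase distribution of oscillators when it is computed from that distribution [9], and a periodic input can split a population into clusters [10]. Adding memory to a Markov chain, or lifting it, can turn diffusive mixing into ballistic mixing [11,12]. Lifts initialized according to the starting state can even mix in a time set by the diameter of the graph [13]. We borrow the ideas of clustering and of ballistic motion. What is new, to our knowledge, is that one scalar broadcast can store the required memory in the arrival times of the loads, that this gives the optimal time without initialization, and that noise destroys this optimality at a sharp scale.

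Section 2 sets up the model. Section 3 states the results and explains the mechanism, and Section 4 concludes. The proofs are in the Appendices.

## 2. Problem formulation

### 2.1. Space-time-quantized TCL model

Each of the two regimes, on and off, has $n=n_{\rm in}+n_{\rm out}$ temperature states, and the out-of-comfort states are divided equally between the two sides. We number the $2n$ states in the direction of motion. They form a ring on which $1,\dots,n$ are on and $n+1,\dots,2n$ are off. Put

$$d=\frac{n_{\rm out}}2-1,\qquad L=n-2d=n_{\rm in}+2 .$$

We treat the forced turn at an extreme temperature as an ordinary step along the ring. This leaves $d$ states with Poisson switching at each end, as in Appendix C of [6].

Unroll the ring onto $\mathbb Z$. The $k$-th *zone* consists of the *Poisson sites* $kn-e$, $1\le e\le d$. In one time step:

i/ a load stays in place with probability $\epsilon$ and advances by two sites with probability $\epsilon$;

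ii/ a load at a Poisson site $kn-e$ switches regime at unchanged temperature, that is, jumps to $kn+e+1$, with probability $q_\downarrow(t)$ if it is on and $q_\uparrow(t)$ if it is off;

iii/ with the remaining probability, the load advances by one site.

The rates lie in $[0,1-2\epsilon]$. Below, "switch" always means a transition of type ii/. Without noise, a half-cycle lasts $L$ steps for a load that switches at once and $n$ steps for a load that never switches.

Throughout, $\epsilon\in(0,1/4]$ is fixed, and limits are taken along a sequence of grids with

$$d\to\infty,\qquad d/L\to0. \tag{1}$$

### 2.2. Mean-field control and blind schedules

Let $\rho(t)$ be the distribution of the loads on the ring and $N_\uparrow(t)$ the fraction that is on. The mean-field control of [6], with nominal rate $r\in[0,1-2\epsilon]$ and degree of nonlinearity $\alpha$, is

$$q_\downarrow=\min\{r(2N_\uparrow)^\alpha,\,1-2\epsilon\},\qquad q_\uparrow=\min\{r(2-2N_\uparrow)^\alpha,\,1-2\epsilon\}. \tag{2}$$

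A *blind schedule* is a deterministic sequence of rates $q_\downarrow(t),q_\uparrow(t)$. It may depend on the grid, on $\epsilon$ and on the deadline, but not on $\rho(0)$.

Let $\rho^{(\rm st)}$ be the steady state at the constant rate $r$, which may depend on the grid. As in [6], we measure recovery by $H_1(t)=\|\rho(t)-\rho^{(\rm st)}\|_1$. The best guarantee available to a blind aggregator is

$$D(t)=\inf_{\text{blind schedules}}\ \max_{\rho(0)}\ \tfrac12H_1(t).$$

This function is nonincreasing, since any schedule can be continued at rate $r$. Noninteger times are rounded down.

## 3. Results and Discussion

### 3.1. Speed limit

In $t$ noiseless steps, the fastest load completes $t/L$ half-cycles and the slowest completes $t/n$. They are a full cycle apart at time

$$T_*=\frac{nL}{d}\simeq\frac{2n_{\rm in}^2}{n_{\rm out}}.$$

**Theorem 1.** *Assume (1).*

*(a) Let all loads start in one state, and fix $\theta\in(0,1]$. Under any rule for the Poisson switchings, including rules that observe and address each load separately,*
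$$\tfrac12H_1(\theta T_*)\ge1-\theta-o(1).$$

*(b) Let half of the loads start in a state $\sigma$ and half in $\sigma+n$. Under the control (2), with any $r$ and $\alpha$, we have $N_\uparrow\equiv1/2$, while*
$$\tfrac12H_1(t)\to1\quad\text{whenever}\quad t=o\!\left(\frac{L^3}{d^2+L}\right).$$

The proof is in Appendix A. The ratio of the time scale in (b) to $T_*$ is of order $Ld/(d^2+L)$, which diverges under (1).

### 3.2. Blind reset at the speed limit

**Theorem 2.** *Assume (1) and $d^2/L\to\infty$, and fix $\theta\in(0,1]$. There is a blind schedule with $q_\downarrow(t)=q_\uparrow(t)$ such that, uniformly in $\rho(0)$,*
$$\tfrac12H_1(\theta T_*)\le1-\theta+o(1).$$
*Hence $D(\theta T_*)\to1-\theta$. In particular, $D(T_*)\to0$.*

In this regime the full reset takes of order $L/d$ cycles. Mean-field control needs at least of order $(L/d)^2$ cycles in the worst case.

The mechanism is easiest to see without noise. Suppose that the rate jumps from zero to its maximum at a time $O$, which we call a *gate*. A load that waits $w$ steps in a zone has a half-cycle of length $L+2w$. A load arriving after the gate does not wait, so it is fast. A load arriving more than $d$ steps before the gate reaches the extreme temperature, so it is slow. For arrivals in between, the order of the loads is reversed.

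Let $u$ be the lateness of a fast load relative to $O$, or the earliness of a slow load relative to $O-d$. For some $0<s<d$, place the next gate $L+s$ later for the fast load and $n-s$ later for the slow one. In both cases

$$u\mapsto|u|-s\qquad(u\ge-d).$$

One sequence of gates can therefore sustain two attracting *tracks* with different speeds. A memoryless load remembers its track through its arrival time, and the gates correct small errors.

The schedule, constructed in Appendix B, has four stages:

i/ gather the loads on many closely spaced slow tracks;

ii/ use weak pulses to move each load to a fast track at a uniformly distributed time;

iii/ spread each resulting cluster over the gap to its neighbour;

iv/ remove the remaining fine structure with a constant rate.

Only the second stage takes a nonvanishing fraction of $T_*$.

### 3.3. Noise threshold

Noise displaces a load by an amount of order $\sqrt L$ per half-cycle. When this is comparable with $d$, fast and slow loads cannot pass each other without sometimes exchanging roles. This obstructs every blind schedule.

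**Theorem 3.** *For all $A>0$ and $\theta\in(0,1]$ there is $\kappa=\kappa(A,\theta,\epsilon)>0$ with the following property. If (1) holds and $d^2\le AL$, then for all sufficiently large grids*
$$D\big((\theta+\kappa)T_*\big)\ge1-\theta+\kappa .$$

The proof is in Appendix C. Applying Theorem 3 along subsequences and combining it with Theorem 2, we obtain, under (1), the criterion

$$D(T_*)\to0\quad\Longleftrightarrow\quad n_{\rm out}^2/n_{\rm in}\to\infty . \tag{3}$$

### 3.4. Remarks on consumption and comfort

The schedule of Theorem 2 moves the rate between its extreme values, but it does not create consumption oscillations out of ghosts. Put $\tilde\rho_\sigma=\rho_{\sigma+n}$. With a common rate, the dynamics commutes with this shift and contracts the $L^1$ norm. Therefore

$$\left|N_\uparrow(t)-\tfrac12\right|\le\tfrac14\|\rho(t)-\tilde\rho(t)\|_1\le\tfrac14\|\rho(0)-\tilde\rho(0)\|_1 .$$

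Consumption thus stays exactly flat if the schedule is started from the steady state or from any other shift-invariant state, such as that of Theorem 1(b). The extreme temperatures are respected by construction.

## 4. Conclusions and path forward

For identical loads with fixed $\epsilon\in(0,1/4]$, in the limit (1), we have shown the following.

- The extreme temperatures impose a minimal recovery time $T_*$. In the worst case, mean-field control exceeds it by a diverging factor.
- If $n_{\rm out}^2/n_{\rm in}\to\infty$, one blind broadcast attains $T_*$ for every initial distribution, ghost modes included.
- If this ratio stays bounded, no blind broadcast attains $T_*$.

These statements are asymptotic. They give no numerical guarantee for small grids such as the one simulated in [6]. Theorem 3 excludes the speed limit in the noisy regime, but does not determine the optimal blind time there. Finding that time, and finding how much diversity of cycle lengths the tracks tolerate, are the natural next steps.

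## Appendix A. Trajectories and constant rates

"With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the starting state. The symbols $O_P$ and $o_P$ denote bounds in probability. Constants $c,C>0$ do not depend on the grid.

### A.1. Representation of a trajectory

Let $\xi_t$ be independent steps equal to $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$, and put $W_t=\sum_{t'<t}(\xi_{t'}-1)$. We use two standard facts.

- Hoeffding's maximal inequality [14]: $\mathbb P(\max_{j\le t}|W_j|\ge x)\le2e^{-x^2/2t}$.
- The local limit theorem [15]: for each $K$ and all large $t$, $\mathbb P(W_t=x)\ge c_K/\sqrt t$ for integers $|x|\le K\sqrt t$.

A switch at $kn-e$ replaces a unit step and *gains* $2e\le2d$ additional sites. Under any control, the position $Y_t\in\mathbb Z$ satisfies, for $t\le t'$,

$$Y_{t'}-Y_t=S+\text{gains},\qquad S=t'-t+W_{t'}-W_t. \tag{A.1}$$

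There are at most $1+(Y_{t'}-Y_t)/n$ switches in this interval, so

$$S\le Y_{t'}-Y_t\le\frac nL(S+2d). \tag{A.2}$$

For a common rate $q(t)$, *mark* each unit step independently with probability $q(t)/(1-2\epsilon)$. The load switches when a marked step finds it on a Poisson site. Time $t$ is marked with probability $q(t)$. Given the marks, the steps are independent with mean one.

Let $a_k$ be the first time at which $Y_t\ge kn-d$, and let $o_k=Y_{a_k}-(kn-d)\in\{0,1\}$. *Lap* $k$ runs from $a_k$ to $a_{k+1}$. Its noise is measured by

$$\zeta_k=\sqrt L+\max_{a_k\le t\le a_{k+1}}|W_t-W_{a_k}|.$$

If $W$ moves by at most $x$ during the first $n+\lceil x\rceil$ steps, the lap has ended by then. Hence, given the past at $a_k$, the maximum exceeds $x$ with probability at most $2e^{-x^2/2(n+x+1)}$. For each fixed $b$ and large $L$, it follows that

$$\mathbb E\big[e^{b\zeta_k/\sqrt L}\mid\text{past at }a_k\big]\le C_b. \tag{A.3}$$

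### A.2. The steady state is almost uniform

At any constant rate, the stationary flux $\Phi$ through the cut between $y$ and $y+1$ does not depend on $y$. Site $y$ contributes $(1-\epsilon)\rho^{(\rm st)}_y$ to it, so $\rho^{(\rm st)}_y\le2\Phi$. For $kn+d<y\le(k+1)n-d$, no switch from an earlier site crosses the cut, and

$$(1-\epsilon)\rho_y^{(\rm st)}+\epsilon\rho_{y-1}^{(\rm st)}=\Phi .$$

Along this stretch, $|\rho_y^{(\rm st)}-\Phi|$ decays geometrically with ratio $\epsilon/(1-\epsilon)$. Thus $\sum_y|\rho_y^{(\rm st)}-\Phi|\le Cd\Phi$. After normalization,

$$\sum_y\left|\rho_y^{(\rm st)}-\frac1{2n}\right|\le\frac{Cd}L, \tag{A.4}$$

uniformly in the rate.

### A.3. Two lemmas

**Lemma 1.** *At any constant rate, ${\rm Var}(a_k-a_0\mid o_0)\le Ck(d^2+L)$.*

*Proof.* A lap lasts $n+O(d+\zeta)$ steps. Its duration and the next value of $o$ depend on the past only through the current value of $o$.

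A load approaching a zone visits one of the two sites just before it. From either site, its next nonzero step lands on the first Poisson site with probability at least $\epsilon$. Hence $\mathbb P(o_{j+1}=0\mid o_j)\ge\epsilon$, and this two-state chain contracts total variation by a factor $1-\epsilon$.

By (A.3), the covariance of the durations of laps $i<j$ is then at most $C(d^2+L)(1-\epsilon)^{j-i-1}$ in absolute value. Each variance is at most $C(d^2+L)$. Summing proves the claim. ∎

**Lemma 2.** *Let $d^2/L\to\infty$, let the rate be $1/d$, and let $k\to\infty$. There is a law $\mu_k$ on $\mathbb Z\times\{0,1\}$, with all atoms at most $C/(d\sqrt k)$, that has the following property. If $\Delta=o(d\sqrt k)$, the law of $(a_k,o_k)$ is within $o(1)$ of $\mu_k$ in total variation, uniformly in $|a_0|\le\Delta$ and $o_0$.*

*Proof.* We first show that, for integers $t\in I=[L+d/2,\,L+3d/2]$,

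$$\mathbb P(a_1-a_0=t,\ o_1=0\mid o_0)\ge c/d. \tag{A.5}$$

Put $v=(t-L)/2\in[d/4,3d/4]$. With probability at least $c\sqrt L/d$, the first mark comes within $\sqrt L$ of $a_0+v$. Given the marks, Chebyshev's inequality shows that $W$ has moved by at most $\sqrt L$ by then, with probability at least $1/2$. The load then switches with $e=d-v+O(\sqrt L)$.

Its distance to the next zone and the time left until $a_0+t$ both equal $L+v+O(\sqrt L)$. By the local limit theorem, with probability at least $c/\sqrt L$ it is one site short of that zone at time $a_0+t-1$ and then makes a unit step. This proves (A.5).

By (A.5), each lap can be declared *uniform* with a fixed probability $c'>0$, independently of the past, in such a way that a uniform lap has duration uniform on $I$ and ends with $o=0$. Condition on which laps are uniform and on the outcomes of the others. Then $o_k$ is fixed, and $a_k$ is a constant plus a sum of $\nu$ independent uniform variables, where $\nu$ is the number of uniform laps.

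This sum is unimodal. Its atoms are at most $C/(d\sqrt\nu)$: by the Berry–Esseen bound [15], the first $\nu-1$ terms give any interval of length $|I|$ probability $O(\nu^{-1/2})$, and the last term divides this by $|I|$. A shift by $x$ therefore changes its law by at most $C|x|/(d\sqrt\nu)$.

Let $\mu_k$ be the law started from $(0,0)$ and conditioned on the event $\nu\ge c'k/2$, which holds w.h.p. To compare any other start with $(0,0)$, use the same uniform laps for both. After the first such lap, both have $o=0$ and their times differ by at most $\Delta+O_P(d)$. The shift bound, applied to the remaining laps, completes the proof. ∎

### A.4. Proof of Theorem 1

(a) At $t=\theta T_*$ we have $W_t=O_P(L/\sqrt d)=o_P(L)$. By (A.2), $Y_t$ lies w.h.p. in a fixed interval of length $2dt/L+o(L)=2n\theta+o(L)$. By (A.4), the corresponding arc has stationary mass at most $\theta+o(1)$.

(b) A distribution invariant under the shift by $n$ has $N_\uparrow=1/2$. Both rates then equal $r$, which preserves the invariance. The rate is thus constant forever.

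Consider a load from either starting state. For $t\ge4n$, choose $k=O(t/L)$ with $t-\mathbb Ea_k\in[n,3n]$. Lemma 1 and its proof give $a_k-\mathbb Ea_k=o_P(L)$. By (A.2),

$$Y_t=kn+t-\mathbb Ea_k+o_P(L).$$

For $t<4n$, concentration follows directly from (A.2). So $\rho(t)$ concentrates on two arcs of length $o(L)$, whose stationary mass is $o(1)$. ∎

## Appendix B. Construction of the schedule

We prove Theorem 2. By linearity, it suffices to follow one load from an arbitrary state.

Fix $\delta\le1/30$ with $1/\delta$ an integer. Constants may now depend on $\delta$. Set

$$m=\delta^{-2},\quad B=\left\lceil\frac{(1+\delta)L}{2dm}\right\rceil,\quad M=mB,\quad p=\frac{n+L}{2M-1},\quad s=d-\frac p2 .$$

Then

$$Mp=n-s,\qquad(M-1)p=L+s,\qquad\frac sd\to\frac\delta{1+\delta},\qquad\frac{Bn}{T_*}\to\frac{1+\delta}{2m}. \tag{B.1}$$

In particular, $s/\sqrt L\to\infty$, $B\to\infty$, and $B\le\sqrt L$ for large grids.

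Call a time *open* if its rate is $1-2\epsilon$ and *closed* if its rate is zero. W.h.p. the first $L^3$ steps contain no run of $L^{1/4}$ consecutive non-unit steps. We use this event in all pathwise estimates. On it, a load that arrives in a zone with more than $L^{1/4}$ open steps ahead switches *promptly*, with gain $2d-O(L^{1/4})$.

### B.1. Gates

The gates form a subset of $p\mathbb Z$. Between consecutive gates $O<O'$, times are open until $(O+O'-d)/2$ and closed afterwards. If the nearest gate to $O$ is at distance $g$, define its *clearance* as $h=(g-d)/2$. Then $[O-d-h,O)$ is closed and $[O,O+h)$ is open.

A load attached to $O$ in lap $k$ has *offset* $u=a_k-O$ if it is fast, and $u=O-d-a_k$ if it is slow. Its next gate is $O+L+s$ or $O+n-s$, respectively.

Write $[x]=\min\{d,\max\{x,0\}\}$, and let $C_0$ be a large constant. Suppose that

$$|u|+C_0\zeta_k\le h. \tag{B.2}$$

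The load then switches at its first unit step from time $\max\{a_k,O\}$ on, unless it has already left the zone. Its gain is $2d-2[O-a_k]+O(\zeta_k)$, so the lap lasts $L+2[O-a_k]+O(\zeta_k)$. Since $[d+u]=d-[-u]$, the next offset for either type of load is

$$u'=u+2[-u]-s+O(\zeta_k).$$

Checking $u\ge-d$ and $u<-d$ separately gives

$$|u'|\le\max\{|u|-s,\,s\}+C_0\zeta_k. \tag{B.3}$$

**Lemma 3.** *Put $R_j=\max_{0\le i\le j}\sum_{l=i}^j(C_0\zeta_l-s/8)$. For large grids and $x\ge0$, we have $\mathbb P(R_j>x\mid\text{past at }a_0)\le e^{-x/\sqrt L}$. If $y_{l+1}\le\max\{y_l-s/4,\,s\}+C_0\zeta_l$ for all $l<j$, then*

$$y_j+C_0\zeta_j\le\max\{y_0-js/8,\,s\}+s/4+R_j. \tag{B.4}$$

*Proof.* By (A.3), Markov's inequality and a union bound over $i$, the probability is at most

$$e^{-x/\sqrt L}\sum_{l\ge1}\big(Ce^{-s/(8\sqrt L)}\big)^l,$$

and the sum tends to zero.

Iterating the recursion bounds $y_j+C_0\zeta_j$ by the largest of

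$$y_0-\frac{js}4+\sum_{l=0}^jC_0\zeta_l\qquad\text{and}\qquad s-\frac{(j-1-i)s}4+\sum_{l=i}^jC_0\zeta_l\quad(0\le i<j).$$

Substituting $\sum_{l=i}^jC_0\zeta_l\le R_j+(j-i+1)s/8$ gives (B.4). ∎

### B.2. Gathering

Until time $5\delta T_*$, use only the *slow gates*, which are the multiples of $Bp$. Their clearance is $h=(Bp-d)/2$, of order $L$, and the pattern is invariant under the time shift $n-s$.

We claim that after its first complete lap, the load has w.h.p. a slow offset $|u|\le h-s/2$ from some gate. In that lap $\zeta=o_P(s)$. If the bound already held on arrival, (B.3) preserves it. Otherwise the arrival lies in $[E-d-s/2,\,E+s/2]$, where $E$ is the end of an open interval. The load then either switches promptly or does not switch. Put $E'=E+n-s$.

- If it switches, it arrived before $E$. Its next arrival precedes $E'$ by an amount between $2d-s-o(s)$ and $3d$.
- If it does not switch, it arrived after $E-L^{1/4}-1$. Its next arrival follows $E'$ by an amount between $s-o(s)$ and $2s$.

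Both cases give the claim.

Number the laps from this arrival, and apply Lemma 3 with $y_j=|u_j|$. By induction, (B.2) holds as long as

$$R_j\le\min\{s/4+js/8,\ h-2s\}.$$

Over $O(L)$ laps, the probability of a violation is at most

$$\sum_{j\ge0}e^{-(s/4+js/8)/\sqrt L}+O(L)\,e^{-(h-2s)/\sqrt L}=o(1).$$

After $\lceil8h/s\rceil$ laps, the maximum in (B.4) equals $s$. By (B.1), these laps take at most $(4+4\delta+o(1))\delta T_*$ steps, so they fit within the stage.

### B.3. Transfer to the fast tracks

From time $5\delta T_*$ on, add the *fast gates* $\ell p$ with

$$\ell\bmod(M-1)\in\{0,B,\dots,(m-1)B\}.$$

Slow tracks follow $\ell\mapsto\ell+M$, and fast tracks follow $\ell\mapsto\ell+M-1$. There are $m$ tracks of each type. A gate of both types is a *junction*.

Along a slow track, $\ell\bmod(M-1)$ increases by one per lap. Along a fast track, $\ell\bmod B$ decreases by one per lap. Junctions on a track are therefore $B$ or $B-1$ laps apart.

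For a given gate, let $z$ be the number of laps to the nearest junction of its track in the full periodic pattern, with $z=1$ at a junction itself. Every other gate is at distance at least $zp$. The clearance is thus at least $(zp-d)/2\ge zd/3$.

Let $Q=\lceil2m\theta\rceil$. On each slow track, take the first $Q$ junctions after time $5\delta T_*+n$. If $O$ is the $i$-th of them, insert a *pulse* of rate $1/(Q+2-i)$ at the single time $\lfloor O-d/2\rfloor$. This rate is at most $1/2\le1-2\epsilon$.

Suppose that $|u|+C_0\zeta\le d/3$ at such a junction. A fast load arrives after the pulse and is unaffected. A slow load is at depth $d/2+u+O(\zeta)$ in the zone when the pulse comes. If that time is marked, the load switches, and its next arrival is $O+L+u+O(\zeta)$. We then declare it fast, with offset $u-s+O(\zeta)$ from the gate $O+L+s$.

Put $y=|u|$ for a slow load and $y=|u|-2s$ for a fast load. The recursion of Lemma 3 then holds in every case, including the transfer. Continuing the induction of Section B.2, we obtain

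$$|u_j|+C_0\zeta_j\le4s+R_j\le d/6+R_j .$$

All the required clearances hold unless $R_j>zd/6$ in some lap. Each value of $z$ occurs $O(m)$ times along a path, and there are only $Q+1$ possible paths from a given slow track. The probability of failure is therefore at most $C\sum_{z\ge1}e^{-zd/(6\sqrt L)}=o(1)$.

End the stage at $t_2=5\delta T_*+(QB+3)n$. The marks at the pulses are independent of the load's slow track. The $i$-th pulse is the first marked one with probability

$$\frac1{Q+2-i}\prod_{l<i}\left(1-\frac1{Q+2-l}\right)=\frac1{Q+1}.$$

Leaving one junction later adds $B$ or $B-1$ slow laps, and so delays all subsequent arrivals by $(1+o(1))L/m$. The load thus ends in one of $Q\le2m$ fast clusters, spaced $(1+o(1))n/m$ apart on the ring, with probability $1/(Q+1)+o(1)$ each. We disregard the loads that are never transferred.

### B.4. Spreading a cluster

Put

$$\lambda=\frac Lm,\qquad B_1=\left\lceil\sqrt B+\frac{B\sqrt L}d\right\rceil,\qquad J=\left\lfloor\frac{(1-4\delta)\lambda}{2d}\right\rfloor .$$

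Then $B_1\to\infty$, $B_1=o(B)$, and $J$ is of order $B$.

Let $O_1<\dots<O_m$ be the first $m$ fast gates after $t_2$. Stop the gate pattern at $O_1-\delta\lambda$, and reserve for track $i$ the time *slots*

$$O_i+jL+[-\delta\lambda,\,(1-2\delta)\lambda],\qquad0\le j<B_1+J.$$

For large grids these slots are disjoint. Times between slots are closed.

A load on track $i$ arrives w.h.p. within $d$ of $O_i$. By (A.1), whatever its gains, its later arrivals differ from $O_i+jL$ by an amount in $[-o(L),\,2d(B_1+J)+o(L)]$, w.h.p. It therefore visits Poisson sites only during its own slots. Up to an event of probability $o(1)$, we may prescribe a separate rate function for each lap of each track. We use the same prescription on every track, translated by $O_i$.

In the first $B_1$ laps, use the rate $1/d$. Renumber the remaining laps as $1,\dots,J$. By Lemma 2, at a cost $o(1)$ we may assume that $(a_1,o_1)$ has a fixed law, independent of the initial state, with atoms at most $C/w$, where $w=d\sqrt{B_1}$. Lemma 1 and the choice of $B_1$ give

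$$a_1={\rm const}+o_P(d\sqrt B),\qquad\sqrt L/w=o(B^{-1/2}). \tag{B.5}$$

In lap $j$, use the rate $(1-2\epsilon)\min\{1,(E_j-t)_+\}$, with closing times $E_j$ chosen as follows. Let $\tau$ be the first of these laps in which the load switches, with $\tau=J+1$ if there is none. Put $F_j=\mathbb P(\tau\le j)$. As $E_j$ runs over $\mathbb R$, $F_j$ increases continuously from $F_{j-1}$ to at least $1-(2\epsilon)^{d/3}>J/(J+1)$.

Choose $E_1$ so that $F_1=1/(J+1)$. For $j>1$, let $E_j$ be the least number satisfying

$$E_j\ge E_{j-1}+L+d,\qquad F_j\ge\frac j{J+1}. \tag{B.6}$$

These numbers are computed from the fixed law, so the schedule remains blind.

*The lap $\tau$ is almost uniform.* We show that

$$0\le F_j-\frac j{J+1}\le\frac{C\sqrt L}w+(2\epsilon)^{d/3}=o(B^{-1/2}). \tag{B.7}$$

Let $i\le j$ be the last index with $F_i=i/(J+1)$. By minimality, $E_{i+l}=E_i+l(n-d)$ for $l\le j-i$. It suffices to bound $F_j-F_i=\mathbb P(i<\tau\le j)$.

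Let $a_l^\circ$ be the arrival times of a load that has the same steps but never switches. They equal $a_l$ for $l\le\tau$. Let $G$ be the number of consecutive non-unit steps starting at time $a_i^\circ$, and put

$$Z=\sup_{l\ge1}\big(l(n-d)-(a_{i+l}^\circ-a_i^\circ)\big)_+ .$$

If there is no switch in lap $i$, then $G\ge d/3$ or $a_i^\circ+G>E_i-1$. A first switch in lap $i+l\le j$ requires $a_{i+l}^\circ<E_{i+l}$, and hence $a_i^\circ<E_i+Z$. Apart from the event $G\ge d/3$, we therefore have

$$E_i-1-G<a_i^\circ<E_i+Z .$$

Given $o_1$, the triple $(a_i^\circ-a_1,G,Z)$ is independent of $a_1$. So the displayed event has probability at most $(C/w)\max_{o_1}\mathbb E[G+Z+2\mid o_1]$.

Clearly $\mathbb EG=O(1)$. If $Z>x\ge1$, then for some $l$ the walk $W$ rises by $ld+x-1$ within $ln$ steps. Hoeffding's inequality bounds this probability by

$$2e^{-(x-1)d/n}\sum_{l\ge1}e^{-ld^2/2n}.$$

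Thus $\mathbb EZ=O(n/d)=O(\sqrt L)$, which proves (B.7). By quantile coupling, $\tau=U+o(\sqrt B)$ with $U$ uniform on $\{1,\dots,J+1\}$.

*After lap $\tau$ the load stays fast.* The switch in lap $\tau$ occurs before $E_\tau$. It is prompt, because all earlier times in that lap are open.

Restart $W$ just after this switch. W.h.p., for every $l\ge1$, it moves by at most $ld/2$ in $2ln$ steps, since $\sum_le^{-ld^2/16n}\to0$. Induction on $l$, using (B.6), gives

$$a_{\tau+l}\le E_\tau+l\big(L+CL^{1/4}+d/2\big)\le E_{\tau+l}-d/3\qquad(\tau+l\le J).$$

So the load switches promptly in every remaining lap.

Its total gain is $2d(J+1-\tau)+O(BL^{1/4})$, and the total noise is $O_P(\sqrt{BL})$. Both error terms are $o_P(d\sqrt B)$. By (A.1) and (B.5),

$$a_{J+1}={\rm const}+2dU+o_P(d\sqrt B). \tag{B.8}$$

### B.5. Smoothing and conclusion

After the last slot, broadcast the constant rate $1/d$. Consider the time $2n$ steps after that slot ends. By (B.8) and (A.2), a load from a given cluster can be coupled, within distance $o_P(d\sqrt B)$, to a uniform point on an arc of

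$$2d(J+1)=(1-4\delta+o(1))\,n/m$$

sites. The $Q$ arcs are disjoint.

Since $(Q+1)(1-4\delta)<2m$, a mass $1/(Q+1)$ spread over one arc has density at least $1/(2n)$. The load can therefore be coupled to a uniform point of the ring so that the two are within $o(d\sqrt B)$ with probability at least

$$\frac{Q(1-4\delta)}{2m}-o(1)\ge\theta-4\delta-o(1).$$

By (A.4) and quantile coupling, the uniform point lies within $O(d)$ of a load drawn from the steady state at rate $1/d$.

If two loads are $o(d\sqrt B)$ apart, their arrival times at the next zone ahead of both differ by $o_P(d\sqrt B)$. By Lemma 2, they can be coupled to coincide w.h.p. after $B$ laps, and to move together from then on. These laps take fewer than $2Bn$ steps w.h.p. Using (A.4) to compare the two steady states, we obtain from then on

$$\tfrac12H_1\le1-\theta+4\delta+o(1).$$

By (B.1), the total duration is at most

$$5\delta T_*+(Q+4)Bn+O(n)\le(\theta+7\delta)T_* .$$

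For $\delta<\theta/7$, run the construction with $\theta-7\delta$ in place of $\theta$. This gives $\tfrac12H_1(\theta T_*)\le1-\theta+11\delta+o(1)$. Letting $\delta\to0$ sufficiently slowly along the sequence of grids proves Theorem 2. ∎

## Appendix C. Obstruction at strong noise

We prove Theorem 3. The exchange of two trajectories at a meeting point, used below, goes back to Karlin and McGregor [16].

**Lemma 4.** *Let $d^2\le AL$. Under any blind schedule, two independent loads at distance at most $3d$ on $\mathbb Z$ occupy the same site within $3n$ steps with probability at least $c_0=c_0(A,\epsilon)>0$, for large grids.*

*Proof.* Wait until the first load is at $\lfloor n/4\rfloor$ or $\lfloor n/4\rfloor+1$ modulo $n$. This takes at most $2n$ steps w.h.p., and each load gains $O(d)$ meanwhile. With probability at least $1/2$, their distance is then at most $C\sqrt L$.

W.h.p. neither load meets a Poisson site in the next $n/2$ steps. Their difference is then a symmetric random walk with steps of size at most two. By the central limit theorem, it enters $\{-1,0,1\}$ within $n/4$ steps with probability bounded below. From $\pm1$ it moves to $0$ with probability at least $\epsilon(1-2\epsilon)$. ∎

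Rescale position and time by setting

$$x(t)=\frac{Y_{tT_*}-tT_*}{2n}.$$

By (A.2) and Hoeffding's inequality, w.h.p. and uniformly in the schedule,

$$-o(1)\le x(t')-x(t)\le t'-t+o(1)\qquad(0\le t\le t'\le2). \tag{C.1}$$

Let $\gamma>0$ be small and put $\kappa=\gamma/4$. Suppose that some schedule achieves $\tfrac12H_1<1-\theta+\kappa$ at rescaled time $\theta+\kappa$ from every starting state.

*Extreme trajectories have positive probability.* By (A.4), the overlap $\sum_\sigma\min\{\rho_\sigma,1/(2n)\}$ is at least $\theta-\kappa-o(1)$. By (C.1), displacements $x(\theta+\kappa)-x(0)$ larger than $\gamma$ cover a fraction at most $\theta+\kappa-\gamma+o(1)$ of the ring. The displacement is therefore at most $\gamma$ with probability at least $\gamma-2\kappa-o(1)$. The same argument applies to displacements at least $\theta+\kappa-\gamma$.

Using (C.1) again, we find that for a load started at the site nearest to any rescaled position $x_0$, each of the events

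$$\{|x(t)-x_0|\le2\gamma\ \text{ for all }t\le\theta\},\qquad\{|x(t)-x_0-t|\le2\gamma\ \text{ for all }t\le\theta\}$$

has probability at least $\gamma/3$. We call the two regions the slow and the fast *strip* from $x_0$.

*Some crossing of strips is almost lossless.* Put $K=\lfloor\theta/(10\gamma)\rfloor$ and $t_i=10\gamma i$. Consider the slow strips from $10\gamma j$, for $0\le j<K$, and the fast strips from $10\gamma(l-\tfrac12)$, for $|l|<K$. Start one load at the origin of each strip.

Let $\phi_{j,i}$ be the probability that the load of slow strip $j$ leaves it by time $t_{i+1}$, given that it has stayed in it until $t_i$. Define $\psi_{l,i}$ in the same way for the fast strips. Since $\prod_{i<K}(1-\phi_{j,i})\ge\gamma/3$, we have $\sum_{i<K}\phi_{j,i}\le\log(3/\gamma)$. The same holds for $\psi$. Averaging over the $K^2$ pairs $0\le i,j<K$ yields a pair with

$$\phi_{j,i}+\psi_{j-i,i}\le\eta:=\frac{3\log(3/\gamma)}K .$$

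Note that $\eta\to0$ as $\gamma\to0$.

*No crossing can be almost lossless.* Take the two corresponding loads to be independent, each conditioned to stay in its strip until $t_i$. With probability at least $1-\eta$, both stay until $t_{i+1}$. On this event, the fast load is behind the slow one at $t_i$ and ahead of it at $t_{i+1}-\gamma/2$.

Their difference changes by at most $2d+1$ sites per step, so they come within $3d$ sites in between. Since $\gamma T_*/2>3n$ for large grids, Lemma 4 and the strong Markov property give

$$\mathbb P(\mathcal M)\ge c_0(1-\eta),$$

where $\mathcal M$ is the event that they meet during $[t_i,t_{i+1}]$.

After their first meeting in this interval, the two loads have the same conditional future law. Put $b=10\gamma j+2\gamma$. At time $t_{i+1}$, the slow strip lies at or below $b$ and the fast strip lies above $b$. Hence

$$\begin{aligned}\mathbb P(\mathcal M)&\le\phi_{j,i}+\mathbb P\big(\mathcal M,\ x_{\rm slow}(t_{i+1})\le b\big)\\&=\phi_{j,i}+\mathbb P\big(\mathcal M,\ x_{\rm fast}(t_{i+1})\le b\big)\le\phi_{j,i}+\psi_{j-i,i}\le\eta .\end{aligned}$$

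Thus $c_0(1-\eta)\le\eta$. This is false once $\gamma$ is small enough in terms of $A$, $\theta$ and $\epsilon$, which proves Theorem 3. ∎
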